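\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\Scal{\mathcal{S}}
\def\Ecal{\mathcal{E}}
\def\Dcal{\mathcal{D}}
\def\Tcal{\mathcal{T}}
\def\Kcal{\mathcal{K}}
\def\tP{\tilde{P}}
\def\tpi{\tilde{\pi}}
\def\eps{\varepsilon}
\def\wt{\operatorname{wt}}

\title{\textbf{A superpolynomial worst-case lower bound on the grid size of noisy MCMC for latent position network models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The \texttt{NoisyLPM} sampler of Rastelli, Maire and Friel updates each of the $N$ nodes of a network after rounding all the other positions to an $M\times M$ grid.
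Its known error bound is $N^2/M$ times a factor that depends on the mixing of the exact sampler.
We show that this factor cannot be replaced by any polynomial in $N$.
We use the logistic distance model with a truncated Gaussian prior and known global parameters, such that nodes half a diameter apart connect with probability below $1/2$.
For some $\alpha>0$, we construct networks and step sizes for which the total variation distance between the invariant law and the posterior tends to one, uniformly over $N^2\le M\le\exp(N^\alpha)$.
In this example most step sizes are exponentially small.
If the positions of those nodes are instead known, a common, polynomially small step size suffices: two nodes that the posterior places together are then sent by the sampler to opposite corners of the latent space.
\end{abstract}

\section{Introduction}
Latent position models (LPMs) represent the $N$ nodes of a network as points of the plane, with edges more likely between nearby points (Hoff et al., 2002).
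One sweep of the usual Metropolis-within-Gibbs sampler costs order $N^2$ operations.
To reduce this cost, Rastelli, Maire and Friel (2018), hereafter RMF, cover the latent space with an $M\times M$ grid.
When their algorithm \texttt{NoisyLPM} updates a node, every other node is replaced by the centre of its box.

Theorem 2 of RMF bounds the resulting total variation error by a multiple of $N^2/M$, where the multiplier depends on the convergence rate of the exact chain.
They suggest that $M$ of order $N^2$ covers the worst case, and ask whether an argument that bypasses the Markov kernels could justify a much coarser grid.
Removing the multiplier looks easy: their noisy likelihood defines a posterior within $O(N^2/M)$ of the exact one, and they identify this posterior as the invariant law of the sampler.

In this paper, we show that no polynomial grid covers the worst case.
We keep the link function, prior and family of proposals of RMF's experiments, and we fix the global parameters, subject to Assumption \ref{ass:link}.
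We construct networks and step sizes for which the invariant law is asymptotically singular to the posterior whenever $N^2\le M\le\exp(N^\alpha)$ (Theorem \ref{thm:main}).
Over the same range of step sizes, $M=\exp(CN^2)$ always suffices (Proposition \ref{prop:upper}).
The worst-case grid size is therefore $\exp(N^{\Theta(1)})$.

The cause is a lack of reciprocity.
Node $i$ responds to the rounded position of $j$, whereas $j$ responds to the rounded position of $i$.
If the two nodes are pressed against the boundary with different forces, the rounding errors leave a mean imbalance of order $N/M^2$.
We design a network whose posterior contains an exponentially long valley, along which this imbalance keeps pushing in the same direction.

These are asymptotic, worst-case results, and $\alpha$ is very small.
The networks are not draws from the model, and Theorem \ref{thm:main} gives most nodes the step size $e^{-N}$.
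Those nodes serve only as landmarks.
When their positions are known, no exponentially small step is needed, and the error is visible in a single pairwise distance (Theorem \ref{thm:known}).

Section \ref{sec:lit} discusses earlier work.
Sections \ref{sec:lpm} and \ref{sec:noisy} define the model and the sampler.
Section \ref{sec:construction} builds the networks, and Section \ref{sec:results} gives the main results.
The longer proofs are in the Appendix.

\section{Review of related literature}\label{sec:lit}
The guarantee of RMF rests on the perturbation bounds of Mitrophanov (2005) and Alquier et al.\ (2016).
The closest later work is by Li and Smith (2026).
They introduce different samplers, based on Taylor expansions of the likelihood, whose guarantees require a good point estimate in place of rapid mixing.
They also show numerically that likelihood errors are large at coarse resolutions.
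We are not aware of an earlier lower bound for \texttt{NoisyLPM} with $M\ge N^2$.

For generic chains, the dependence of perturbation bounds on the mixing time is known to be essentially sharp.
Lin et al.\ (2023) give examples, and show that the dependence improves for suitable graphical models.
Slow mixing alone does not imply a large error, since a Metropolis chain for a uniformly accurate surrogate density has an accurate limit however slowly it mixes.
On unbounded spaces, small perturbations can destroy ergodicity (Roberts et al., 1998; Medina-Aguayo et al., 2016).
In such examples the perturbation or the chain is designed freely.
Here the model and the rounding rule are prescribed, and we choose only an unweighted graph and the step sizes.

Several of our ingredients are classical.
A weak bias driving a reversible machine along its computation is the Brownian computer of Bennett (1982).
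Exponentially long paths in quadratic binary energies are familiar from local search (Sch\"affer and Yannakakis, 1991).
Non-reciprocal spin systems are studied in physics (Avni et al., 2023), and samplers with incompatible conditionals by Heckerman et al.\ (2000).
We also use the perturbation series of Schweitzer (1968), and trace chains as in Beltr\'an and Landim (2010).

\section{Latent position models}\label{sec:lpm}
\subsection{Definition}
The positions $z_1,\dots,z_N$ lie in $\Scal=[-1,1]^2$.
A priori they are independent, with a centred spherical Gaussian density $\pi_0$ truncated to $\Scal$.
Nodes at distance $d$ are joined with probability $\rho(d)$, where $\operatorname{logit}\rho(d)=\beta-e^\theta d$.
For $y\in[0,1]$ put
\[
\ell_y=y\log\rho+(1-y)\log(1-\rho),\qquad\text{so that}\qquad \ell_y'=e^\theta(\rho-y).
\]
Each $\ell_y$ is strictly concave.
Given a graph $(y_{ij})$, write $\ell_{ij}(x,x')=\ell_{y_{ij}}(|x-x'|)$.
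The posterior is
\[
\pi(z)\propto\prod_i\pi_0(z_i)\,\exp\sum_{i<j}\ell_{ij}(z_i,z_j).
\]

\subsection{Assumptions}
The following holds throughout.
\begin{assumption}\label{ass:link}
The prior variance and the parameters $\beta,\theta$ are known and do not depend on $N$.
Moreover $\beta<\sqrt2\,e^\theta$, that is, $\rho(\sqrt2)<1/2$.
\end{assumption}
The values $(\beta,e^\theta)=(0.5,3)$ and $(2.5,3.5)$ used by RMF satisfy this inequality.
We use it through the constants $J_y=\{\ell_y(0)-\ell_y(2\sqrt2)\}/2$, for which it gives $0<-J_0<J_1$.
Hence the solution $y_*$ of $J_{y_*}=0$ lies in $(0,1/2)$.

\section{Grid approximation and noisy MCMC}\label{sec:noisy}
Let $M$ be even, divide $\Scal$ into boxes of side $b=2/M$, and let $\hat x$ be the centre of the box containing $x$.
A sweep of \texttt{NoisyLPM} visits the nodes in a fixed order.
Node $i$ proposes a point from the density $q(z_i,\cdot)$ of $\mathcal N(z_i,\sigma_i^2I)$ truncated to $\Scal$.
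The proposal is accepted by the Metropolis--Hastings rule for the target
\begin{equation}\label{eq:noisy}
x\longmapsto\pi_0(x)\exp\sum_{j\ne i}\ell_{ij}(x,\hat z_j).
\end{equation}
The exact and noisy sweeps both satisfy Doeblin's condition, so both are uniformly ergodic.
We write $\tpi$ for the invariant law of the noisy sweep, and $\|\cdot\|$ for total variation.

\begin{remark}\label{rem:target}
Equation \eqref{eq:noisy} is the update displayed in Section 6 of RMF and analysed in their Theorem 1.
It is not a full conditional for their noisy log-likelihood $\frac12\sum_{i\ne j}\ell_{ij}(z_i,\hat z_j)$, in which $z_i$ also enters through $\hat z_i$.
That log-likelihood is uniformly within $O(N^2b)$ of the exact one, so the posterior it defines is within $O(N^2b)$ of $\pi$.
\end{remark}

\section{Construction of the networks}\label{sec:construction}
For a small $\alpha>0$, set
\[
h=\lfloor N^{2\alpha}\rfloor,\quad K=8h-1,\quad m=K^{200},\quad n=Km,\quad \Gamma=m^{1.7},\quad \eps=Nb^2 .
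\]
Positive constants $c,C$ depend only on the model.
The notation $O^*(\cdot)$ hides a power of $n$ with an absolute exponent.
Finitely many such powers occur, and we fix $\alpha$ so that all are at most $N^{1/10}$.
Estimates hold for large $N$, uniformly over $N^2\le M\le\exp(N^\alpha)$.
In this range $2^{-h}\le\eps\le4N^{-3}$.
Note also that $K^2=m^{0.01}$ and $\log N=m^{o(1)}$.

\subsection{A counter with a quadratic energy}
Consider wheels $t_1,\dots,t_{h-1}\in\mathbb Z_8$ and $t_h\in\{0,\dots,4\}$, subject to the constraints $t_g\in I(t_{g+1}\bmod4)$, where
\[
I(0)=\{1,2,3,4,5\},\quad I(1)=\{5\},\quad I(2)=\{5,6,7,0,1\},\quad I(3)=\{1\}.
\]
Introduce a bit $p_{g,t}$ for each value $t$ of each wheel $g$, and let $\Sigma_g=\sum_tp_{g,t}$.
The bits $(g,t)$ and $(g',t')$ \emph{conflict} if $g'=g$ and $t-t'\not\equiv0,\pm1\pmod 8$, or if $g'=g+1$ and $t\notin I(t'\bmod 4)$.

Let $\xi\in\{\pm1\}^K$ have one coordinate for each bit and two more, indexed by $o$ and $o'$.
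Put $p_k=(1+\xi_o\xi_k)/2$ for each bit $k$, except that $p_{1,1}=(1-\xi_o\xi_{(1,1)})/2$.
Define
\[
G(\xi)=\frac{1-\xi_o\xi_{o'}}2+\sum_gg(\Sigma_g-1)(\Sigma_g-2)+\sum_{\text{conflicts}}(2g+1)\,p_{g,t}\,p_{g',t'},
\]
and $\Ecal=G-p_{h,0}/100$.
The function $G$ takes nonnegative integer values.
Expanding gives $\Ecal(\xi)=\text{const}-\sum_{k<l}w_{kl}\xi_k\xi_l$ with $\sum|w_{kl}|=O(K^2)$, and this formula extends $\Ecal$ to $[-1,1]^K$.
We write $\star$ for the bit $(1,0)$, and $\xi^k$ for $\xi$ with coordinate $k$ flipped.

\begin{lemma}\label{lem:counter}
\begin{enumerate}
\item[(a)] The zeros of $G$ induce two disjoint paths in the hypercube, $\xi(0),\dots,\xi(L)$ and its negative. On the last $2^h$ states of each, $p_{h,0}=0$.
\item[(b)] For $0\le t<t'\le L$,
\[
\sum_{t\le r<t'}\{\xi_\star(r+1)-\xi_\star(r)\}\sum_{l\ne\star}\xi_l(r)\ \ge\ c(t'-t)/h-CK .
\]
\item[(c)] If $G(\xi)>0$, then $G$ can be decreased by one flip, preceded if necessary by one flip that leaves $G$ unchanged.
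\end{enumerate}
\end{lemma}
The proof is in Appendix \ref{app:counter}.

\subsection{The graph}
There are $N-n$ \emph{anchors}.
They form two cliques $A_+$ and $A_-$, with no edges between them, each of size $N_A=\lfloor(N-n)/2\rfloor$ or $N_A+1$.

The other $n$ nodes are \emph{free}.
They form $K$ cliques $C_k$ of size $m$, called clusters, one for each coordinate of $\xi$.
Node $1$ lies in $C_o$ and node $2$ in $C_{(h,0)}$.
Put $y_i=0$ for $i\in C_\star$, and $y_i=\rho(2\sqrt2)/2$ for the other free nodes.
Node $i$ is joined to the first $\lfloor y_iN_A\rfloor$ nodes of each anchor clique.

Write $J_{ij}=J_{y_{ij}}$.
Between $C_k$ and $C_l$ we place a regular bipartite graph such that the block $(J_{ij})$ has row and column sums $m^{0.7}w_{kl}+O(1)$, and has operator norm at most $m^{0.55}$ on vectors orthogonal to the constants.
The first requirement fixes the edge density at $y_*+O(m^{-0.29})$.
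The second is met by a circulant graph with a random connection set of that density, because its nontrivial Fourier coefficients are $O(\sqrt{m\log m})$ with positive probability, by Hoeffding's inequality for sampling without replacement.

\subsection{The exact posterior}
Let $u=(1,1)$ and $v=(1,-1)$, and define
\[
\Dcal=\sum_{j\in A_+}|z_j-u|+\sum_{j\in A_-}|z_j+u|,\qquad
\Tcal=\sum_{j\in A_+}\sum_{j'\in A_-}\big(2\sqrt2-|z_j-z_{j'}|\big).
\]
Anchor positions are \emph{admissible} if $\Dcal\le\log^3N$.
Given such positions, $\pi^\circ$ denotes the conditional posterior of the free nodes.

Admissible anchors push each free node into one of the corners $\pm v$.
The \emph{wells} $W_\pm$ are the squares of side $\tau=b\lceil n^{12}/(Nb)\rceil$ in these corners; they are unions of boxes.
The \emph{label} of a free node is $s_i=\operatorname{sign}(v\cdot z_i)$.
We write $W(s)=\prod_iW_{s_i}$, $s^i$ for $s$ with label $i$ flipped, and $\bar s_k$ for the mean label in $C_k$.
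A label vector is \emph{pure} if it is constant on each cluster, and is then identified with some $\xi$.

\begin{proposition}\label{prop:exact}
\begin{enumerate}
\item[(a)] $\pi(\Tcal\le N\log^2N)\to1$. Whenever $\Tcal\le N\log^2N$, the anchor positions and their box centres are admissible after a rotation of the square.
\item[(b)] Uniformly over admissible anchors, $|z_1-z_2|\to0$ in probability under $\pi^\circ$. Moreover, $E(s)=-\log\pi^\circ(W(s))$ has the form
\begin{equation}\label{eq:E1}
E(s)=\mathrm{const}-\sum_{i<j}J_{ij}s_is_j-\sum_i\eta_is_i+o(1),
\end{equation}
where $\eta_i=O(\log^3N)$ is constant on each cluster.
\end{enumerate}
\end{proposition}
The proof is in Appendix \ref{app:exact}.
By the choice of the blocks, any function of the form \eqref{eq:E1} satisfies
\begin{equation}\label{eq:E2}
E(s)=\text{const}+B\sum_k(1-\bar s_k^2)+\Gamma\Ecal(\bar s)+O(m^{1.6}),\qquad B=J_1m^2/2 .
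\end{equation}
Also, if $s$ differs from a pure state $\xi$ at $d$ nodes, then $|J_{ij}|\le J_1$ gives
\begin{equation}\label{eq:E3}
\xi_k\sum_{j\ne i}J_{ij}s_j\ge J_1(m-2d)-O(m^{0.71}),\qquad i\in C_k .
\end{equation}

\section{Theoretical limits}\label{sec:results}
We first compute the bias in the move of one node between the wells.
We then pass to moves of whole clusters, and sum the biases along the counter.
All free nodes have step size $\sigma=n^{-2}$.
In Propositions \ref{prop:spin} and \ref{prop:cluster}, the anchors are held at positions whose box centres are admissible, and the estimates are uniform over these positions.
We denote by $\omega$ the stationary law of the labels under \texttt{NoisyLPM}.

\subsection{Errors in single moves}
\begin{proposition}\label{prop:spin}
At stationarity, all free nodes lie in the wells with probability tending to one.
The law $\omega$ is invariant for a continuous-time chain on $\{\pm1\}^n$ with flip rates
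\begin{align}
r(s,s^i)&=(1+o(1))\,\Theta_i\big(E(s^i)-E(s)\big),\label{eq:R1}\\
\log\frac{r(s,s^i)}{r(s^i,s)}&=E(s)-E(s^i)-2\eps\,\mathbf 1_{\{i\in C_\star\}}\,s_i\sum_{j\notin C_\star}\kappa_{y_{ij}}s_j+O^*(\eps/N).\label{eq:R2}
\end{align}
Here $E$ is a function of the form \eqref{eq:E1}.
The function $\Theta_i$ depends on $i$ only through its cluster, is nonincreasing, and satisfies
\[
\Theta_i(\Delta)=e^{-\Delta}\Theta_i(-\Delta)=e^{-\max(\Delta,0)+O(\log n)}.
\]
The numbers $\kappa_0,\kappa_1$ are bounded, and $\bar\kappa:=y_*\kappa_1+(1-y_*)\kappa_0\ge c$.
\end{proposition}
The proof is in Appendix \ref{app:spin}.
The term containing $\kappa$ is the non-reciprocal one: the other clusters exert a field on $C_\star$ and feel no reaction.

\subsection{Aggregated errors}
\begin{proposition}\label{prop:cluster}
The $\omega$-probability of the pure states tends to one.
The restriction of $\omega$ to them is invariant for rates $R$ such that
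\begin{align}
R(\xi,\xi^k)&=\exp\big\{-\tfrac\Gamma2\big(\Ecal(\xi^k)-\Ecal(\xi)\big)+O(m^{1.6})\big\},\label{eq:C1}\\
\log\frac{R(\xi,\xi^k)}{R(\xi^k,\xi)}&=E(\xi)-E(\xi^k)-2\bar\kappa\eps m^2\,\mathbf 1_{\{k=\star\}}\,\xi_\star\sum_{l\ne\star}\xi_l+O(\eps m^{1.91}).\label{eq:C2}
\end{align}
All other jumps from $\xi$ have total rate at most $\exp(-m^{1.8})$.
\end{proposition}
The proof is in Appendix \ref{app:cluster}.
We can now treat the case of known anchors.

\begin{theorem}\label{thm:known}
Let Assumption \ref{ass:link} hold, and consider the networks of Section \ref{sec:construction}.
Suppose that the nodes of $A_\pm$ are known to lie at $\pm u$, and that the other nodes are updated with the common step size $n^{-2}\ge N^{-1/10}$.
Then, in probability and uniformly over even $M\in[N^2,\exp(N^\alpha)]$,
\[
|z_1-z_2|\to0\ \text{ under the posterior},\qquad |z_1-z_2|\to2\sqrt2\ \text{ under }\tpi .
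\]
The second limit holds uniformly over all fixed anchors with admissible box centres.
\end{theorem}
\begin{proof}
The first limit is Proposition \ref{prop:exact}(b).
For the second, by Propositions \ref{prop:spin} and \ref{prop:cluster}, it suffices to show that pure states with $G>0$ or $p_{h,0}=1$ have vanishing mass.
By \eqref{eq:C1}, a flip that changes $G$ by $\Delta$ has rate $e^{-\Gamma\Delta/2}$, up to a factor $e^{\pm\Gamma/100}$.

The stationary flux of jumps that increase $G$ is thus $O(Ke^{-0.49\Gamma})$.
Since $G$ is an integer of size $O(K^2)$ and its mean change is zero, the flux of all jumps that change $G$ is at most $e^{-0.48\Gamma}$.
A state with a descending flip therefore has mass at most $e^{-0.97\Gamma}$, and its outflow, which equals its inflow, is at most $2e^{-0.48\Gamma}$.
By Lemma \ref{lem:counter}(c), every state with $G>0$ has mass at most $2e^{-0.47\Gamma}$.
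There are at most $2^K$ of them.

Now take either path of zeros.
Let $\omega_t$ be the mass of its $t$-th state, and let $g_t$ be the log-ratio \eqref{eq:C2} for the step from $t$ to $t+1$.
Balancing the flux across the boundary of the states $0,\dots,t$ gives
\[
\omega_t\le e^{-g_t}\omega_{t+1}+e^{-0.4\Gamma}.
\]
By \eqref{eq:E2}, $E$ varies by at most $\Gamma/100+O(m^{1.6})$ along the path.
Since $m^2/h\gg m^{1.91}$ and $\eps m^2K=o(1)$, equation \eqref{eq:C2} and Lemma \ref{lem:counter}(b) give
\[
\sum_{t\le r<t'}g_r\ge-\Gamma/50+\eps m^{1.9}(t'-t).
\]
If $p_{h,0}=1$ at state $t$, then $L-t\ge2^h\ge1/\eps$.
Iterating the recursion up to $L$ yields
$\omega_t\le e^{\Gamma/50}(e^{-m^{1.9}}+Le^{-0.4\Gamma})$.
As $L\le2^K$, these masses sum to $o(1)$.
\end{proof}

To let the anchors move, we use the fact that the free nodes see only their boxes.
The next lemma is proved in Appendix \ref{app:freeze}.

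\begin{lemma}\label{lem:freeze}
Give the anchors step size $e^{-N}$, and run \texttt{NoisyLPM} on all nodes from stationarity.
With probability tending to one, no anchor changes box during $\lceil e^{\sqrt N}\rceil$ sweeps.
\end{lemma}

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass:link}, there exist $\alpha>0$ and, for every large $N$, a graph on $N$ nodes and step sizes $\sigma_i\in[e^{-N},1]$ with the following property.
When all $N$ positions are unknown,
\[
\inf\big\{\|\tpi-\pi\|:\ M\text{ even},\ N^2\le M\le\exp(N^\alpha)\big\}\longrightarrow1 .
\]
The two laws are separated by an event that depends only on pairwise distances.
\end{theorem}
\begin{proof}
Use the networks of Section \ref{sec:construction}, with step size $n^{-2}$ for free nodes and $e^{-N}$ for anchors.
Let $\mathcal A=\{\Tcal\le N\log^2N,\ |z_1-z_2|\le1\}$.
The model and the sampler are invariant under rotations of the square, so $\pi(\mathcal A)\to1$ by Proposition \ref{prop:exact}.

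Run the stationary noisy chain for $\lceil e^{\sqrt N}\rceil$ sweeps, and couple it with the chain whose anchors stay at their initial positions.
By Lemma \ref{lem:freeze}, with probability $1-o(1)$ the anchors keep their boxes and the free nodes of the two chains agree.
If in addition the final state is in $\mathcal A$, the initial box centres are admissible up to rotation.

For such centres, by \eqref{eq:V} below, each free node jumps to the points within $1/N$ of $v$ with density at least $e^{-4n^4-Cn}$, from any state.
The sweep with fixed anchors thus has Doeblin constant at least $e^{-5n^5}$, and ends the run within $o(1)$ of its invariant law.
Under that law $|z_1-z_2|\le1$ has probability $o(1)$, by Theorem \ref{thm:known}.
Hence $\tpi(\mathcal A)\to0$.
\end{proof}

\begin{remark}
No bound of the form $\|\tpi-\pi\|\le CN^kb^\delta$, with fixed $k,\delta>0$, can hold for all graphs and step sizes.
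In particular, the mixing factor in Theorem 2 of RMF cannot be replaced by a polynomial.
By Remark \ref{rem:target}, for $N^3\le M\le\exp(N^\alpha)$ our $\tpi$ is also asymptotically singular to the posterior defined by the noisy likelihood.
\end{remark}

\subsection{Note on the matching upper bound}
\begin{proposition}\label{prop:upper}
For every graph, every even $M$ and all step sizes in $[e^{-N},1]$, we have $\|\tpi-\pi\|\le e^{CN^2}/M$.
\end{proposition}
The proof, a routine spectral gap estimate, is in Appendix \ref{app:upper}.
Let $M^*(N)$ be the least grid size from which the error stays below $1/2$ for all such graphs and step sizes.
Together with Theorem \ref{thm:main}, the proposition gives $\log\log M^*(N)=\Theta(\log N)$.

\section{Conclusions}
In the worst case over networks and step sizes, \texttt{NoisyLPM} needs a grid that is exponential in a power of $N$, even though each update is already very accurate on a polynomial grid.
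The failure disappears if the updates share a joint target.
For example, using $\ell_{ij}(\hat x,\hat z_j)$ in \eqref{eq:noisy} gives a Metropolis-within-Gibbs chain whose invariant law is within $O(N^2/M)$ of $\pi$, for every graph and all step sizes.

Our results do not address networks drawn from the model, or unknown global parameters.
We also do not know whether Theorem \ref{thm:main} holds with one step size for all $N$ nodes, or what the best exponent $\alpha$ is.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Alquier, P., Friel, N., Everitt, R. and Boland, A. (2016). Noisy Monte Carlo: convergence of Markov chains with approximate transition kernels. \emph{Stat. Comput.} 26.

Avni, Y., Fruchart, M., Martin, D., Seara, D. and Vitelli, V. (2023). Nonreciprocal Ising model. arXiv:2311.05471.

Beltr\'an, J. and Landim, C. (2010). Tunneling and metastability of continuous time Markov chains. \emph{J. Stat. Phys.} 140.

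Bennett, C. H. (1982). The thermodynamics of computation: a review. \emph{Int. J. Theor. Phys.} 21.

Heckerman, D., Chickering, D. M., Meek, C., Rounthwaite, R. and Kadie, C. (2000). Dependency networks for inference, collaborative filtering, and data visualization. \emph{J. Mach. Learn. Res.} 1.

Hoff, P. D., Raftery, A. E. and Handcock, M. S. (2002). Latent space approaches to social network analysis. \emph{J. Amer. Statist. Assoc.} 97.

Li, Z. and Smith, A. (2026). Accurate and efficient MCMC for latent position models. arXiv:2605.30134.

Lin, N., Liu, Y. and Smith, A. (2023). Perturbation analysis of Markov chain Monte Carlo for graphical models. arXiv:2312.14246.

Medina-Aguayo, F. J., Lee, A. and Roberts, G. O. (2016). Stability of noisy Metropolis--Hastings. \emph{Stat. Comput.} 26.

Mitrophanov, A. Y. (2005). Sensitivity and convergence of uniformly ergodic Markov chains. \emph{J. Appl. Probab.} 42.

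Rastelli, R., Maire, F. and Friel, N. (2018). Computationally efficient inference for latent position network models. arXiv:1804.02274.

Roberts, G. O., Rosenthal, J. S. and Schwartz, P. O. (1998). Convergence properties of perturbed Markov chains. \emph{J. Appl. Probab.} 35.

Sch\"affer, A. A. and Yannakakis, M. (1991). Simple local search problems that are hard to solve. \emph{SIAM J. Comput.} 20.

Schweitzer, P. J. (1968). Perturbation theory and finite Markov chains. \emph{J. Appl. Probab.} 5.
\par}

\appendix
\section{Appendix}
\subsection{Proof of Lemma \ref{lem:counter}}\label{app:counter}
(a) Let $\mathcal C_g$ be the graph of valid settings of $g$ wheels with values in $\mathbb Z_8$, where a step changes one wheel by $\pm1$.
We claim that $\mathcal C_g$ is a cycle along which every step increases a wheel, $t_g$ makes one turn, and each odd value of $t_g$ occurs at a single vertex.

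This is clear for $g=1$.
Given the claim for $g$, the two vertices with $t_g\in\{1,5\}$ split $\mathcal C_g$ into two arcs.
The even values of $t_{g+1}$ allow these arcs alternately, and each odd value allows only the endpoint that joins one arc to the next.
So $\mathcal C_{g+1}$ is a cycle that runs twice around $\mathcal C_g$, and the claim follows.
Restricting $t_h$ to $\{0,\dots,4\}$ leaves a path.
After $t_h$ leaves $0$, this path runs once around $\mathcal C_{h-1}$, which has at least $2^{h+1}$ steps.

We have $G=0$ exactly when $\xi_o=\xi_{o'}$, each wheel holds one value or two consecutive values, and every selection of held values is valid.
Two wheels cannot both hold two values, since a path contains no $4$-cycle.
For each sign of $\xi_o$, the zeros therefore correspond to the vertices and edges of the path, and single flips correspond to incidences.
The two copies differ in both $\xi_o$ and $\xi_{o'}$, so they are not adjacent.

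(b) On the path, $\xi_o\sum_{l\ne\star}\xi_l=\text{const}+2(\sum_{k\ne\star}p_k-2p_{1,1})$.
When $p_\star$ is switched on, the other value held by wheel $1$ is $7$, and the bracket equals $h$.
When it is switched off, that value is $1$, and the bracket equals $h-2$.
Each such pair of switches contributes $8$ to the sum, and unpaired switches contribute $O(K)$.

Wheel $g+1$ moves only while $t_g\in\{1,5\}$, and at most twice per visit.
So in a stretch where wheel $1$ makes at most eight steps, every wheel does.
Thus a pair of switches occurs every $O(h)$ steps.

(c) If $\xi_o\ne\xi_{o'}$, flip $\xi_{o'}$.
If two active bits conflict, switch off one on the lower wheel $g$ (either, if they share a wheel); this gains at least $2g+1$ and loses at most $2g$.
Otherwise every wheel holds at most two values, and some wheel $g$ is empty.
If wheel $g-1$ holds two values, remove one, at no cost.
Then give wheel $g$ a value compatible with wheel $g+1$, which is possible because consecutive sets $I(\cdot)$ intersect.
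This gains $2g$ and loses at most $2g-1$. \qed

\subsection{Preliminary results}
For a free node $i$, let $U_i(x)=2\ell_{y_i}(2)-\ell_{y_i}(|x-u|)-\ell_{y_i}(|x+u|)$.
Let $\varrho(x)$ be the distance from $x$ to $\{v,-v\}$.

\begin{lemma}\label{lem:geometry}
We have $c\varrho\le U_i\le C\varrho$.
Moving $x$ a distance $t\le\varrho(x)$ towards the nearer of $\pm v$ decreases $U_i$ by at least $ct^2$.
\end{lemma}
\begin{proof}
By symmetry, let $x$ lie in the triangle with vertices $0,u,v$, and move it towards $v$ at unit speed.
Put $d_1=|x-u|\le d_2=|x+u|$, and let $\zeta$ be the distance from $x$ to the line through $\pm u$.
The triangle lies in the disc with diameter $[u,v]$, so $\dot d_1\ge0$.

The vectors $x\pm u$ make angles at most $\pi/4$ with that line.
Hence $\nabla(d_1+d_2)$ has length at least $c\zeta$ and points within $\pi/8$ of the direction of $v$.
The velocity points within $\pi/4$ of that direction.
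As $\ell_{y_i}'$ is decreasing and at least $c$ on $[0,2\sqrt2]$,
\[
-\dot U_i=\{\ell_{y_i}'(d_1)-\ell_{y_i}'(d_2)\}\dot d_1+\ell_{y_i}'(d_2)(\dot d_1+\dot d_2)\ge c\zeta .
\]
Both lower bounds follow, because $\zeta$ increases linearly to $\sqrt2$ at rate at least $1/\sqrt2$.
The upper bound holds because $U_i$ is Lipschitz and vanishes at $\pm v$.
\end{proof}

Let $V_i(x)=\log\pi_0(x)+\sum_{j\in A_+\cup A_-}\ell_{ij}(x,z_j)$ and $\lambda_i=N_A\ell_{y_i}'(2)\asymp N$.
Displacing an anchor from its corner by $t$ changes its term by $O(t)$, and changes the gradient of that term on the wells by $O(t)$.
So, for admissible anchors,
\begin{equation}\label{eq:V}
V_i=\text{const}-N_AU_i+O(\log^3N)\ \text{ on }\Scal,\qquad \nabla V_i=\pm\lambda_iv+O^*(1)\ \text{ a.e.\ on }W_\pm .
\end{equation}

The next lemma shows that the rounding error $e_{ij}(x',x)=\ell_{ij}(x',\hat x)-\ell_{ij}(x',x)$, which is of order $b$, averages to order $b^2$.

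\begin{lemma}\label{lem:quad}
For a well $W$, a Lipschitz function $H$ on $W$ and any $x'\in\Scal$,
\[
\Big|\int_We_{ij}(x',x)H(x)\,dx\Big|\le Cb^2\int_W\big(|\nabla H|+N|H|\big).
\]
\end{lemma}
\begin{proof}
The mean of $e_{ij}(x',\cdot)$ over a box is $O(b^2/|x-x'|)$, for every $x$ in that box.
This follows from Taylor's formula if $x'$ is at distance at least $b$ from the box, and from $|e_{ij}|\le Cb$ otherwise.
The $L^1$ Poincar\'e inequality on each box then bounds the integral by $Cb^2\int_W(|\nabla H|+|H|/|x-x'|)$.
Now $1/|x-x'|$ is the divergence of a unit vector field.
Integration by parts and the trace inequality give $\int_W|H|/|x-x'|\le C\int_W(|\nabla H|+|H|/\tau)$, and $1/\tau\le N$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:exact}}\label{app:exact}
(a) Let $\Dcal_*$ be the minimum of $\Dcal$ over the four rotations.
For $x,x'\in\Scal$, factorising $8-|x-x'|^2$ coordinate by coordinate shows that
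\[
2\sqrt2-|x-x'|\ge c\{|x+x'|+\operatorname{dist}(x,\text{corners})\}.
\]
Choose $j\in A_+$ with the smallest inner sum in $\Tcal$, and rotate so that its nearest corner is $u$.
Then $\sum_{A_-}|z_{j'}+u|\le C\Tcal/N$.
Averaging the triangle inequality over $A_-$ gives the same bound for $A_+$.
Thus $\Dcal_*\le C\Tcal/N$.
Rounding changes $\Dcal$ by at most $Nb$, so the admissibility claim follows.

Consider the log marginal density of the anchors, relative to its value at $\Dcal_*=0$.
It is at least $-CN\Dcal_*$.
It is at most $-c\Tcal+Cn\Dcal_*\le-c\Tcal/2$, because $\ell_1$ decreases, $\ell_0'\ge c$, and the prior and free nodes contribute $O(n\Dcal_*)$.
The first bound makes the normalising constant at least $e^{-CN\log N}$.
The second then gives $\pi(\Tcal>N\log^2N)\le e^{CN\log N-cN\log^2N}$.

(b) By \eqref{eq:V} and Lemma \ref{lem:geometry}, a free node is outside the wells with probability at most $e^{Cn-cn^{12}}$.
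On $W(s)$ we have $\ell_{ij}=\text{const}+J_{ij}s_is_j+O(\tau)$.
This gives \eqref{eq:E1}, with $2\eta_i=\log(\int_{W_+}e^{V_i}/\int_{W_-}e^{V_i})$.

Labels with $E\ge\min E+\Gamma/200$ have total probability at most $2^ne^{-\Gamma/200}$.
Since $B\gg\Gamma K^2$, equation \eqref{eq:E2} puts every other label vector within $O(m^{0.7})$ flips of a pure minimiser of $\Ecal$.
By \eqref{eq:E3}, the vectors at such a distance $d$ have total weight at most $(ne^{-cm})^d$ relative to that minimiser.
So the labels form a minimiser with probability tending to one.
All minimisers have $p_{h,0}=1$, that is, $s_1=s_2$. \qed

\subsection{Proof of Proposition \ref{prop:spin}}\label{app:spin}
We define $\pi^\circ$ and $E$ with the anchors at their box centres.
The exact sampler for $\pi^\circ$ and the noisy sampler then differ only in the rounding of free nodes.

\paragraph{Step 1: confinement.}
Put $\Psi=N_AU_i$.
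By \eqref{eq:V}, a move of node $i$ is accepted with probability $\min(1,e^{-\Delta\Psi+O(n)})$.
Let $Q_\pm$ be the probability of proposing $\Delta\Psi\le\pm n^6$ from $x$.
If $\Psi(x)\ge2n^6$, then
\[
Q_-\ge c\sigma^2Q_+\qquad\text{and}\qquad Q_-\ge N^{-2}.
\]
Indeed, if $\varrho(x)\ge\sigma$, Lemma \ref{lem:geometry} gives a set of area $c\sigma^4$, within $2\sigma$ of $x$, on which $\Delta\Psi\le-cN\sigma^2$.
If $\varrho(x)<\sigma$, the same lemma shows that both $Q_\pm$ are of order $\varrho(x)^2/\sigma^2$.

At such points the expected relative change of $\Phi=\exp(\Psi/n^6)$ is at most
\[
-cQ_-+Cn^{-5}Q_++e^{-n^6/2}\le-cN^{-2}.
\]
Elsewhere the expected change of $\Phi$ is at most $C$.
So $\Phi$ has stationary mean $O(N^2)$.
Outside the wells $\Psi\ge cn^{12}$.
Hence, at any stage of a sweep, some node is outside the wells with probability at most $e^{-n^5}$.

\paragraph{Step 2: chains restricted to the wells.}
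Fix $s$ and $i$, and put $\pi_s=\pi^\circ(\cdot\mid W(s))$.
Let $a_k(z,x')$ and $\tilde a_k(z,x')$ be the exact and noisy densities of an accepted move of node $k$ to $x'$.
Let $P_k,\tP_k$ be these updates with all proposals outside $W_{s_k}$ rejected.
Let $P,\tP$ be the corresponding sweeps beginning at node $i$, and let $\mu$ be the invariant law of $\tP$.

Let $\nu_k^\pm$ be the probability density proportional to $e^{\pm\lambda_kv\cdot x}$ on $W_\pm$, and put $\nu=\prod_k\nu_k^{s_k}$.
Call a function \emph{flat} if it equals $1+O^*(1/N)$ and is $O^*(1)$-Lipschitz.
By \eqref{eq:V}, $\pi_s/\nu$ is flat.
So are $q/q(v,v)$ within a well and $q/q_*$ between wells, where $q_*=q(v,-v)\asymp n^4e^{-4n^4}$.
Deleting the flat factors from $a_k$ leaves
\[
a_k^0(x,x')=\begin{cases}
q(v,v)\min\{1,\ \nu_k^{s_k}(x')/\nu_k^{s_k}(x)\},&x'\in W_{s_k},\\
q_*\min\{1,\ e^{E(s)-E(s^k)}\nu_k^{-s_k}(x')/\nu_k^{s_k}(x)\},&x'\in W_{-s_k},
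\end{cases}
\]
where $x=z_k$.
The restricted kernel $P_k^0$ defined by the first line dominates $cN^{-2}\nu_k^{s_k}$.
It is within $O^*(N^{-3})$ of both $P_k$ and $\tP_k$ in total variation.
By coupling, $nN^2$ exact or noisy sweeps, in either scan direction, at least halve total variation distances.

Define $|F|_0=\pi_s|F|$ and $|F|_1=|F|_0+N^{-1}\sum_j|\nabla_jF|_0$.
The adjoint of $P$ is the reversed sweep, so by duality $Z=\sum_{t\ge0}(P^t-\pi_s)$ has norm $O^*(N^2)$ for $|\cdot|_0$.
Within the well, $cN^{-2}\le\int a_k\,dx'\le O^*(N^{-2})$ and $|\nabla a_k|\le CNa_k$.
Differentiating $P_kF=F+\int a_k\,\Delta F\,dx'$, where $\Delta F$ is the change in $F$, and using reversibility, we obtain
\[
|\nabla_jP_kF|_0\le\big(1-cN^{-2}\mathbf 1_{\{j=k\}}\big)|\nabla_jF|_0+O^*(1/N)|F|_0 .
\]
Summing over successive sweeps shows that $Z$ also has norm $O^*(N^2)$ for $|\cdot|_1$.
The same argument applies to $P_i^0$ acting on functions of $z_i$.

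\paragraph{Step 3: the label chain.}
Define $\omega(s)r(s,s^i)$ to be the stationary probability that update $i$ takes the labels from $s$ to $s^i$.
Inflow equals outflow over a sweep, so $\omega$ is exactly invariant for $r$.

From any point of $W(s)$, a node changes well with probability $q_*e^{O(n)}$.
With Step 1, the probability that a sweep changes a label or visits the outside of the wells is at most $e^{-3n^4}$.
Balance at $s^k$ gives $\omega(s^k)\ge e^{-Cn}\omega(s)-e^{-2n^4}$.
Starting from the heaviest label vector, we deduce that $\omega\ge e^{-Cn^2}$ everywhere.

Consequently the stationary law just before update $i$, conditioned on $W(s)$, changes by at most $e^{-2n^4}$ under $\tP$.
By Step 2 it is within $e^{-n^4}$ of $\mu$.
Let $f,\tilde f,f^0$ be the integrals of $a_i,\tilde a_i,a_i^0$ over $x'\in W_{-s_i}$.
We have shown that
\begin{equation}\label{eq:rate}
r(s,s^i)=\mu\tilde f\,\big(1+O(b^2)\big).
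\end{equation}

\paragraph{Step 4: expansion of $\mu$.}
For a move $z\to z'$ of node $k$ from $x$ to $x'$, rounding changes the log acceptance ratio by
\[
\delta=\sum_{j\ne k}\{e_{kj}(x',z_j)-e_{kj}(x,z_j)\}=O^*(b).
\]
The identity $\min(A,e^\delta A')-\min(A',e^{-\delta}A)=(1-e^{-\delta})\min(A,e^\delta A')$ gives
\begin{equation}\label{eq:current}
\pi^\circ(z)\tilde a_k(z,x')-\pi^\circ(z')\tilde a_k(z',x)=\pi^\circ(z)a_k(z,x')\{\delta+O^*(b^2)\}.
\end{equation}
Therefore
\begin{equation}\label{eq:source}
\pi_s(\tP_k-P_k)F=\frac12\iint\pi_sa_k\,\delta\,\Delta F+O^*(b^2N^{-2})|F|_0 .
\end{equation}
Apply Lemma \ref{lem:quad} in each variable $z_j$, $j\ne k$, with $H=\pi_sa_k\Delta F$.
This shows that \eqref{eq:source} is $O^*(\eps N^{-2})|F|_1$.

For $|\cdot|_0$, the operator $\tP_k-P_k$ has norm $O^*(bN^{-2})$.
So the series $\pi_s\sum_{t\ge0}\{(\tP-P)Z\}^t$ converges.
Its sum has mass one and is $\tP$-invariant, hence equals $\mu$.
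The terms that contain at least two factors $\tP_k-P_k$ contribute $O^*(b^2)|F|_0$ to $\mu F$.
Thus $\Lambda=\mu-\pi_s$ satisfies
\begin{equation}\label{eq:Lambda}
|\Lambda F|\le O^*(b)|F|_0,\qquad |\Lambda F|\le O^*(\eps)|F|_1 .
\end{equation}

\paragraph{Step 5: the leading term.}
The ratio $a_i/a_i^0$ equals $1+O^*(1/N)$, and its gradient in $z_j$ is $O^*(1)$ for $j\ne i$.
The same holds for its gradient in $z_i$, except on the set $\Kcal$ where the two arguments of the minimum in $a_i^0$ have ratio $1+O^*(1/N)$.
On $\Kcal$ that gradient is $O(N)$.

Every section of $\Kcal$ is a strip of area $O^*(N^{-3})$.
If the section at $x$ meets the opposite well, then $a_i^0(x,\cdot)\ge cq_*$ within $1/N$ of the opposite corner, so $f^0(x)\ge cq_*N^{-2}$.
Put $\bar f=\nu f^0$ and $g=\sum_{t\ge0}(P_i^0)^t(f^0-\bar f)$.
This is a function of $z_i$ alone, with $|g|_1=O^*(N^2)\bar f$.
The preceding bounds, and the reversibility of $P_i^0$, give
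\[
|f-f^0|_1=O^*(1/N)\bar f,\qquad |(P_i-P_i^0)g|_1=O^*(N^{-3})|g|_1=O^*(1/N)\bar f .
\]
Now $f=\bar f+(I-P_i)g+(f-f^0)+(P_i-P_i^0)g$.
Also $\tP g=\tP_ig$, so $\mu\tP_ig=\mu g$.
By \eqref{eq:Lambda},
\[
\Lambda f=\mu(\tP_i-P_i)g+O^*(b^2)\bar f=\pi_s(\tP_i-P_i)g+O^*(b^2)\bar f .
\]

Let $D(x)=\sum_{j\ne i}\int e_{ij}(x,\cdot)\,d\nu_j^{s_j}$, which is $O^*(\eps)$ by Lemma \ref{lem:quad}.
The function $H=\pi_sa_i-\nu a_i^0$ satisfies $|\nabla_jH|+N|H|\le O^*(1)\nu a_i^0$ for $j\ne i$.
By the same lemma, for $x'$ in either well,
\begin{equation}\label{eq:replace}
\int\pi_sa_i\,\delta\,dz_{-i}=\nu_i^{s_i}(x)a_i^0(x,x')\{D(x')-D(x)+O^*(b^2)\}.
\end{equation}
Insert this in \eqref{eq:source}.
Since $\frac12\iint\nu a_i^0\,\Delta D\,\Delta g=\nu[D(I-P_i^0)g]$, we find
\[
\Lambda f=\nu[D(f^0-\bar f)]+O^*(b^2)\bar f .
\]
Moreover $\Lambda(\tilde f-f)=O^*(b^2)\bar f$, by \eqref{eq:Lambda}.

On $W_{s_i}\times W_{-s_i}$ put $\chi(x,x')=q_*\min\{e^{-E(s)}\nu_i^{s_i}(x),\,e^{-E(s^i)}\nu_i^{-s_i}(x')\}$.
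We have proved that
\[
e^{-E(s)}\mu\tilde f=\int_{W(s)}\pi^\circ\tilde f+\iint\chi(x,x')\{D(x)-\nu_i^{s_i}D+O^*(b^2)\}.
\]
Subtract the corresponding identity for the flip from $s^i$ to $s$, which has the same $\chi$ and $D$.
By \eqref{eq:current} and \eqref{eq:replace}, the first terms differ by $\iint\chi\{D(x')-D(x)+O^*(b^2)\}$.
So $D(x)$ and $D(x')$ cancel.
Both left-hand sides equal $(1+O^*(1/N))\iint\chi$.
Using \eqref{eq:rate} and $b^2=\eps/N$, we conclude that
\begin{equation}\label{eq:ratio}
\log\frac{r(s,s^i)}{r(s^i,s)}=E(s)-E(s^i)+\nu_i^{-s_i}D-\nu_i^{s_i}D+O^*(\eps/N).
\end{equation}
Multiply all rates by $N^2/q_*$.
Then \eqref{eq:R1} holds with $\Theta_i(\Delta)=N^2\iint\min\{\nu_i^+(x),e^{-\Delta}\nu_i^-(x')\}$, which has the stated properties.

\paragraph{Step 6: the non-reciprocal part.}
Put $D_{ij}^\pm=\iint e_{ij}\,d\nu_i^+d\nu_j^\pm$ and $d_{ij}=(D_{ij}^+-D_{ij}^-)/2$.
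By central symmetry, $\nu_i^{-s_i}D-\nu_i^{s_i}D=-2s_i\sum_jd_{ij}s_j$.
We have $d_{ij}=d_{ji}$ unless exactly one of the two nodes lies in $C_\star$.
For $i\in C_\star$ and $j\notin C_\star$, define $\eps\kappa_{y_{ij}}=d_{ij}-d_{ji}$.
Removing this amount from those $d_{ij}$ leaves a symmetric array, which we absorb into $E$.
This changes $E$ by $O^*(\eps)=o(1)$, and turns \eqref{eq:ratio} into \eqref{eq:R2}.
It preserves \eqref{eq:R1}, because $\log\Theta_i$ is $1$-Lipschitz.

To compute $\kappa_y$, draw $z_i\sim\nu_i^+$ and $z_j\sim\nu_j^\pm$ independently.
Put $X=\hat z_i-\hat z_j$ and $\phi=\ell_y(|\cdot|)$.
Then
\[
D_{ij}^\pm-D_{ji}^\pm=\mathbb E\big[\phi(X+z_i-\hat z_i)-\phi(X+\hat z_j-z_j)\big].
\]
The offsets $z_i-\hat z_i$ and $\hat z_j-z_j$ are independent of $X$.
On $[-b/2,b/2]^2$ their densities are $b^{-2}\{1+\lambda_iv\cdot x+O(N^2b^2)\}$ and $b^{-2}\{1\mp\lambda_jv\cdot x+O(N^2b^2)\}$.
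The uniform parts cancel.
Since $Nb\to0$, and $b/|X|\to0$ in probability, expanding $\phi$ about $X$ gives
\[
D_{ij}^\pm-D_{ji}^\pm=\frac{b^2}{12}(\lambda_i\pm\lambda_j)\,\mathbb E[v\cdot\nabla\phi(X)]+o(\eps),
\]
with the convention $\nabla\phi(0)=0$.

In opposite wells, $X\to2v$.
In the same well, $N(v_1X_1,v_2X_2)$ converges in law to a vector with independent coordinates, each a difference of two exponential variables.
Since $\lambda_i-\lambda_j\ge cN$, the density of each coordinate is larger at $t>0$ than at $-t$.
Hence $\mathbb E[v\cdot X/|X|]$ tends to some $\iota\ge0$, and
\[
\kappa_y=\frac1{24N}\Big\{(\lambda_i+\lambda_j)\,\iota\,\ell_y'(0)-\sqrt2(\lambda_i-\lambda_j)\,\ell_y'(2\sqrt2)\Big\}+o(1).
\]
The leading term is affine in $y$, so $\bar\kappa$ is obtained by setting $y=y_*$.
The function $\ell_{y_*}$ is strictly concave and takes equal values at $0$ and $2\sqrt2$.
Thus $\ell_{y_*}'(0)>0>\ell_{y_*}'(2\sqrt2)$, and $\bar\kappa\ge c$. \qed

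\subsection{Proof of Proposition \ref{prop:cluster}}\label{app:cluster}
Let $r(s)=O^*(1)$ be the total rate at $s$.
Give a path $\gamma=(\gamma_0,\gamma_1,\dots)$ with $|\gamma|$ steps the weight
\[
\wt(\gamma)=r(\gamma_0,\gamma_1)\prod_{1\le t<|\gamma|}\frac{r(\gamma_t,\gamma_{t+1})}{r(\gamma_t)} .
\]
For pure $\xi\ne\xi'$, let $e^{-B}R(\xi,\xi')$ be the total weight of paths from $\xi$ to $\xi'$ with no pure state in between.
These are the rates of the chain watched only on the pure states, so the restriction of $\omega$ is invariant for $R$.
The log-ratio of the weights of a path and its reversal is the sum of \eqref{eq:R2} along the path.

Fix $\xi$, and call a node \emph{wrong} if its label disagrees with $\xi$.

\paragraph{Step 1: relaxation.}
We claim that there is $T=O^*(1)$ with the following property.
Start the jump chain with at most $m^{0.9}$ wrong nodes outside $C_k$.
Then, with probability at least $1-\exp(-m^{1.85})$, it reaches a pure state within $T$ steps, at most $3m^{0.9}$ of which are outside $C_k$.

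While at most $2m^{0.9}$ nodes outside $C_k$ are wrong, every $i\in C_l$, $l\ne k$, satisfies
\[
\xi_l\sum_jJ_{ij}s_j\ge J_1m-\sum_{j\in C_k}|J_{ij}|-O(m^{0.9})=(1-2y_*-o(1))J_1m\ge cm .
\]
So if some outside node is wrong, the next step corrects one with probability at least $1/O^*(1)$.

If none is wrong, let $j\in(0,m)$ count the wrong nodes of $C_k$.
The blocks are regular, so $E=\text{const}-2J_1(j-j_*)^2+o(1)$, with $j_*=m/2+O(m^{0.71})$.
By \eqref{eq:R1}, and the monotonicity and symmetry of $\Theta_i$, the odds that $j$ moves away from $j_*$ rather than towards it are at least
\[
c\,\frac{\min(j,m-j)}{m}\,e^{4J_1|j-j_*|}\ge c\,e^{J_1|j-j_*|}.
\]
In both cases the total rate is at least $1/O^*(1)$, so a step creates a wrong outside node with probability at most $e^{-cm}$.
In the second case, it follows that $j$ runs monotonically to $0$ or $m$ with probability at least $c$.

Thus each block of $m$ steps contains an outside flip or reaches a pure state, with conditional probability at least $1/O^*(1)$.
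Take $T$ to be a sufficiently large fixed power of $n$.
The probability of $m^{0.9}$ creations within $T$ steps is at most $(Te^{-cm})^{m^{0.9}}$.
With fewer creations there are at most $3m^{0.9}$ outside flips.
A Chernoff bound on the blocks now proves the claim.

\paragraph{Step 2: the barrier.}
Let $d_*=\lfloor m/2-m^{0.8}\rfloor$, and let $s$ be at Hamming distance $d_*$ from $\xi$.
Let $d_l$ count the wrong nodes of $C_l$, let $d_k$ be the largest count, and put $d'=d_*-d_k$.
Then
\[
B\sum_l(1-\bar s_l^2)=2J_1\Big(md_*-\sum_ld_l^2\Big)\ge2J_1d_*(m-d_*+d').
\]
Also $\bar s$ is within $O((m^{0.8}+d')/m)$ of the midpoint of $\xi$ and $\xi^k$.
So \eqref{eq:E2} gives
\begin{equation}\label{eq:barrier}
E(s)-E(\xi)\ge B+\tfrac\Gamma2\{\Ecal(\xi^k)-\Ecal(\xi)\}+cmd'-O(m^{1.6}).
\end{equation}

Consider paths $\gamma$ from $\xi$ that do not return to $\xi$ and end at $s$ on first reaching distance $d_*$.
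By \eqref{eq:R2},
\[
\wt(\gamma)\le O^*(1)\,e^{E(\xi)-E(s)}\,e^{|\gamma|/n}\,\mathbb P_s(\text{the jump chain follows $\gamma$ backwards}).
\]
By \eqref{eq:E3}, each step of the reversed path that moves away from $\xi$ has probability at most $e^{-cm^{0.8}}$.
With $t$ such steps the length is $d_*+2t$.
Hence
\begin{equation}\label{eq:moment}
\sum_\gamma e^{2|\gamma|/n}\,\mathbb P_s(\gamma\text{ backwards})\le\sum_{t\ge0}\binom{d_*+2t}{t}e^{2(d_*+2t)/n-ctm^{0.8}}=O(1).
\end{equation}
In particular, these paths have total weight $O^*(1)e^{E(\xi)-E(s)}$.

\paragraph{Step 3: the rates.}
Call a path between distinct pure states \emph{regular} if it has at most $2T$ steps, of which all but at most $6m^{0.9}$ are in one cluster.
A regular path leads from $\xi$ to some $\xi^k$, and its reversal is regular.

Split each path leaving $\xi$ at its first state $s$ at distance $d_*$.
For an irregular path, either $d'>m^{0.9}$, or the conclusion of Step 1 fails for the second part or for the reversed first part.
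We bound the first case by \eqref{eq:barrier} and the second by Step 1.
For the third we combine Step 1 with \eqref{eq:moment} and the Cauchy--Schwarz inequality.
Summing over the at most $2^n$ choices of $s$, irregular paths have total weight at most $\exp(-B-m^{1.8})$.

The upper bound in \eqref{eq:C1} now follows from Step 2.
For the lower bound, flip the nodes of $C_k$ one by one.
Along this path $E$ is a concave quadratic up to $o(1)$.
By \eqref{eq:E2}, its total increase is $B+\frac\Gamma2\{\Ecal(\xi^k)-\Ecal(\xi)\}+O(m^{1.6})$.
The remaining factors in the weight cost $e^{O(m\log n)}$.
This proves \eqref{eq:C1}.
It also shows that irregular paths contribute a fraction less than $\eps$ of $R(\xi,\xi^k)$.

Next, sum \eqref{eq:R2} along a regular path.
The error terms total $O^*(\eps/N)\le\eps$.
Put $S=\sum_{i\in C_\star}\sum_{j\notin C_\star}\kappa_{y_{ij}}s_is_j$.
The non-reciprocal terms total $\eps$ times the sum of the changes in $S$ at flips in $C_\star$.
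If $k\ne\star$, there are $O(m^{0.9})$ such flips, each changing $S$ by $O(n)$.
If $k=\star$, the other flips change $S$ by $O(m^{1.9})$ in total, and at pure states $S=\bar\kappa m^2\xi_\star\sum_{l\ne\star}\xi_l+O(m^{1.72})$.
In both cases the sum equals the right-hand side of \eqref{eq:C2}, uniformly over regular paths.
This proves \eqref{eq:C2}.

\paragraph{Step 4: states that are not pure.}
From any $s$, flip the minority labels of each cluster in turn, stopping at the first pure state.
By the operator norm bounds, the fields that other clusters exert on the nodes of one cluster have $\ell^1$ norm $O(m^{1.71})$.
So this path has weight at least $e^{-O(m^{1.72})}$.

Suppose that $s$ is at distance at least $d_*$ from every pure state.
Each traversal of this path then ends an excursion from the pure states that reached distance $d_*$.
By Step 2, such excursions occur at stationary rate at most $e^{-B/2}$.
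Hence $\omega(s)\le e^{-B/3}$, and these states have total mass $o(1)$.

Finally, let $1\le d\le d_*$.
By \eqref{eq:E3} and the balance of flux between consecutive spheres, the mass at distance $d$ from $\xi$ is at most $e^{-cm^{0.8}}$ times the mass at distance $d-1$.
So the pure states carry mass $1-o(1)$. \qed

\subsection{Proof of Lemma \ref{lem:freeze}}\label{app:freeze}
Put $\sigma'=e^{-N}$.
Fix an anchor and an interior grid line, say a vertical one.
Let $t$ be the signed distance from the anchor to the line, and $\zeta$ the horizontal component of its proposed step.
The function $\phi(t)=-(b/2-|t|)_+^2$ is $b$-Lipschitz, and differs from $b|t|$ by a function with $2$-Lipschitz derivative.
Hence
\[
\tfrac12\{\phi(t+\zeta)+\phi(t-\zeta)\}-\phi(t)=b(|\zeta|-|t|)_++O(\zeta^2).
\]

The support of $\phi$ is at distance at least $b/2$ from the vertical sides of $\Scal$.
So we may ignore horizontal truncation, at a cost $O(e^{-cb^2/\sigma'^2})$.
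Then $\zeta$ is a symmetric Gaussian variable.
The acceptance probability is $A+O(N|\text{step}|)$, where $A\ge1/3$ comes from the vertical truncation and is independent of $\zeta$.
At stationarity the mean change of $\phi$ is zero, which gives $\mathbb E(|\zeta|-|t|)_+=O(\sigma'^2/b)$.

For any $\eta>0$, the event $0\le|\zeta|-|t|\le\eta\sigma'$ has probability at most $\eta$.
By Markov's inequality, an update crosses the line with probability at most $\eta+C\sigma'/(b\eta)$.
Take $\eta=\sqrt{\sigma'/b}$, and sum over at most $N$ anchors, $2M$ lines and $\lceil e^{\sqrt N}\rceil$ sweeps. \qed

\subsection{Proof of Proposition \ref{prop:upper}}\label{app:upper}
Here $P_i,\tP_i$ are the unrestricted updates of the $N$ nodes, and $|\cdot|$ is the norm of $L^2(\pi)$.
We may assume $b\le N^{-2}$, since otherwise the bound is trivial.
The exact and noisy jump densities have ratio $1+O(Nb)$, so $\tP-P$ has norm $O(N^2b)$.

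Each $P_i$ is self-adjoint and positive semidefinite.
Indeed, $\pi a_i$ is a Gaussian kernel times a kernel of the form $\min\{\psi(x),\psi(x')\}$ with $\psi\ge0$, and both are positive semidefinite.
Thus $\mathcal Q_i(F)=\langle F,(I-P_i)F\rangle$ satisfies
\[
|F-P_iF|^2\le\mathcal Q_i(F)\le|F|^2-|P_iF|^2 .
\]
Telescoping over a sweep, and using the triangle inequality, gives $\mathcal Q_i(F)\le N^2(|F|^2-|PF|^2)$ for every $i$.

For the uniform law on $\Scal$, chaining through squares of side about $\sigma_i/4$ bounds the variance of a function by $C\sigma_i^{-C}\iint_{|x-x'|\le\sigma_i}(\Delta F)^2$.
This inequality tensorises.
The density of $\pi$ lies between $e^{-CN^2}$ and $e^{CN^2}$, and acceptance probabilities are at least $e^{-CN}$.
Hence $\operatorname{Var}_\pi F\le e^{CN^2}\sum_i\mathcal Q_i(F)$.
It follows that $Z=\sum_{t\ge0}(P^t-\pi)$ has norm at most $e^{CN^2}$.
After enlarging $C$, either $e^{CN^2}/M\ge1$, or the series $\tpi=\pi\sum_{t\ge0}\{(\tP-P)Z\}^t$ converges and gives the stated bound. \qed

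\end{document}
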